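\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Short Proofs of Price of Anarchy Bounds\\ for Networks with Heterogeneous Latency Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit selfish routing of $k$ commodities when the delay of an edge is a polynomial in the separate commodity flows. Kapoor and Shin bounded the price of anarchy for {\em $\theta$-complete} delays. Such a delay is a nonnegative constant plus a homogeneous polynomial of degree $\theta$, with all coefficients in $[0,A]$ and coefficient at least $1$ on each pure power. We give short, self-contained proofs of their six explicit upper bounds, each in the same or a stronger form.

The four non-atomic bounds follow from one estimate on a single edge and the inequality of arithmetic and geometric means. For {\em decomposable} delays, which are the same for all users of an edge, this gives $\max\{\theta+1,Ak^{\theta-1}\}$ in place of the product of these two numbers. The same estimate and a counting observation give the two general bounds for pure equilibria of atomic games with decomposable delays.

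The sixth bound is $\sqrt A+2$, for atomic games whose affine decomposable delays have the same linear part on every edge. It was obtained for two commodities through sixteen cases. We prove it for any number of commodities, with no case analysis.
\end{abstract}

\section{Introduction}
A truck slows a road down more than a car does, and a stream of large packets holds a link longer than a stream of small ones. In such networks the delay of an edge depends on the composition of its traffic as well as on its volume. When users pick their own routes, the stable outcomes are the Nash equilibria of a routing game. The game is non-atomic if every user is negligible, and atomic if every user sends a whole demand along one path. The {\em price of anarchy} (PoA) is the worst ratio of the total delay at an equilibrium to the least possible total delay.

The main result of Kapoor and Shin \cite{KS} is that for $\theta$-complete polynomial delays this ratio has explicit bounds that depend on neither the network nor the demands. In the atomic case they assume that the delays are decomposable. Their proofs use three methods:
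\begin{itemize}
\item For non-atomic flows with decomposable delays, they develop a multi-dimensional ``Gamma-Pigou'' bound and evaluate it through the KKT conditions of a nonlinear program.
\item For commodity-dependent delays, and for atomic flows, they use H\"older's inequality.
\item For two atomic commodities with uniform affine delays, they split the difference of two flows into cycles and examine sixteen configurations.
\end{itemize}
We show that the auxiliary program, the cycles and the cases can all be dispensed with.

\paragraph{Previous Work:}
Roughgarden and Tardos \cite{RT} bounded the price of anarchy for delays that depend on the aggregate flow. Multi-class traffic goes back to Dafermos \cite{D72}, and the description of equilibria by a variational inequality to Smith \cite{S} and Dafermos \cite{D80}. Correa, Schulz and Stier-Moses \cite{CSS} obtained short proofs by estimating that inequality edge by edge. Bounding it by a combination of the equilibrium cost and the optimal cost is the method of Aland et al.\ \cite{ADGMS} and Harks \cite{H}, which Roughgarden \cite{R} formalized as smoothness. We follow this method.

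Perakis \cite{P} treated asymmetric costs with a positive semidefinite Jacobian, a condition that the present delays need not satisfy. The closest later work is that of Lazar, Coogan and Pedarsani \cite{LCP}, on two non-atomic vehicle types with delays derived from road capacity models. Lazar and Pedarsani \cite{LP} extended its affine case to any number of types. When the coefficients on each edge differ by a factor of at most $A$, their bound is $4/(4-A)$ for $A\le3$ and $4A/3$ for $A>3$. The latter is proved by constructing an auxiliary game with aggregate delays from the equilibrium. No auxiliary game is needed here.

For atomic flows with aggregate affine delays, Awerbuch, Azar and Epstein \cite{AAE} derived the tight bound $(3+\sqrt5)/2$ from a quadratic inequality. Their argument is one step of our Theorem~\ref{thm:uniform}. Berenbrink et al.\ \cite{BGGM} studied the sum of the delays of tasks with weights in $[1,A]$ on parallel links. They proved an upper bound of $4A$, and a lower bound of $\sqrt A/5$ on identical links. Identical links are a special case of the uniform model.

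Two ingredients of our Lemma~\ref{lem:edge} occur, separately, in \cite{KS}. The comparison (\ref{eq:sandwich}) is in the proof of their Lemma~2.5. The idea of applying it to just one factor of a power of the delay is in the proof of their Theorem~3.5. Everything we use is proved below.

\subsection{Model and Definitions}
Let $G=(V,E)$ be a directed network. Commodity $i\in\{1,\dots,k\}$ has a demand $r_i>0$, to be sent from $s_i$ to $t_i$ along simple paths. A feasible {\em non-atomic} flow may split each demand arbitrarily, while a feasible {\em atomic} flow uses one path per commodity. We write $f_i(e)$ for the flow of commodity $i$ on edge $e$, and $f(e)=(f_1(e),\dots,f_k(e))$. For $z\in\mathbb R^k_{\ge0}$ let $|z|=\sum_j z_j$.

Fix an integer $\theta\ge1$. When edge $e$ carries the vector $z$, commodity $i$ suffers the delay
\[
\Phi^i_e(z)=h^i_e(z)+c_i(e),\qquad
h^i_e(z)=\sum_{j=1}^k a_{ij}(e)z_j^\theta+\sum_{\ell}g_{i\ell}(e)\,m_\ell(z).
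\]
Here the $m_\ell$ are distinct monomials of degree $\theta$ in two or more variables, and the terms containing them are the {\em cross terms}. The delays are {\em $\theta$-complete} if $a_{ij}(e)>0$ and $g_{i\ell}(e),c_i(e)\ge0$. As in \cite{KS}, we scale all delays by a common factor, so that
\[
1\le a_{ij}(e)\le A,\qquad 0\le g_{i\ell}(e)\le A .
\]
The parameter $a_{max}$ of \cite{KS} is an admissible value of $A$. Let $L$ be the largest number of cross terms in any delay, and let $N=k+L+1$; this is $N_\Phi$ in \cite{KS}.

The delays are {\em affine} if $\theta=1$, in which case $L=0$. They are {\em decomposable} if they do not depend on $i$, and we then write $\Phi_e=h_e+c(e)$. Decomposable delays are {\em uniform} if $h_e$ does not depend on $e$. The unrestricted case is called {\em heterogeneous}.

A non-atomic flow is a Nash equilibrium if every commodity uses only paths of least delay. An atomic flow is a (pure) Nash equilibrium if no commodity can lower its delay by moving to another path. The social cost is
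\[
C(f)=\sum_e\sum_i f_i(e)\,\Phi^i_e(f(e)).
\]
The price of anarchy is at most $B$ if $C(f)\le B\,C(\hat f)$ for every equilibrium $f$ and every feasible flow $\hat f$.

\subsection{Results}
All results assume $\theta$-complete delays, scaled as above. Table~\ref{tab} lists the six bounds of \cite{KS} next to ours.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|ll|l|}
\hline
PoA & \multicolumn{2}{l|}{Kapoor and Shin \cite{KS}} & This paper\\
\hline\hline
\multicolumn{4}{|l|}{\em Non-atomic flows}\\ \hline
Decomposable & Thm.\ 2.7 & $(\theta+1)Ak^{\theta-1}$ & $\max\{\theta+1,\,Ak^{\theta-1}\}$\\
Heterogeneous & Thm.\ 2.9 & $(AkN+1)^{\theta+1}$ & $\max\{\theta+1,\,A^{\theta+1}k^{\theta-1}(L+1)^\theta\}$\\
Heterogeneous affine & Thm.\ 2.11 & $k^2N^2A^2+2$ & $\max\{2,\,A^2\}$\\
\hline
\multicolumn{4}{|l|}{\em Atomic flows}\\ \hline
Decomposable affine & Thm.\ 3.4 & $A+2$ & $A+2$\\
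Decomposable & Thm.\ 3.5 & $O(A^{\theta+2}N^{\theta+1})$ & $(AN)^{\theta+1}$\\
Uniform affine & Thm.\ 3.7 & $\sqrt A+2$ for $k=2$ & $\sqrt A+2$ for every $k$\\
\hline
\end{tabular}
\caption{Upper bounds on the price of anarchy}\label{tab}
\end{table}

\paragraph{Results for Non-atomic Network Flows:}
Theorem~\ref{thm:nonatomic} gives the first three rows. The first row includes the affine decomposable bound $2A$, which \cite{KS} tabulates as a fourth non-atomic case. Our second row is also at most $(AkN)^{\theta+1}$, the value announced in the introduction of \cite{KS}, because $L+1\le N$ and $\theta+1\le2^{\theta+1}\le N^{\theta+1}$. The Gamma-Pigou bound is an intermediate step in \cite{KS}, and we bypass it.

\paragraph{Results for Atomic Network Flows:}
Theorem~\ref{thm:atomic} gives the fourth and fifth rows, and Theorem~\ref{thm:uniform} gives the last. These bounds apply to every pure equilibrium. Whether one exists is a separate question, for which we refer to \cite{KS}.

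\subsection{Organization of the paper}
Section~\ref{sec:nonatomic} proves the single-edge estimate and the non-atomic bounds. Section~\ref{sec:atomic} treats atomic flows, first with polynomial delays and then with uniform affine delays.

\section{Part I: The Non-Atomic Case}\label{sec:nonatomic}
The following notation is used in both parts. Let $f$ be an equilibrium and $\hat f$ a feasible flow. On an edge $e$, whose name we usually suppress, put
\[
x=f(e),\quad y=\hat f(e),\quad Q(z)=\sum_i z_ih^i(z),\quad
u=Q(y)^{\frac1{\theta+1}},\quad v=Q(x)^{\frac1{\theta+1}} .
\]
Thus $Q$ is the cost of the edge without the constant terms. In particular $\sum_eQ(x)\le C(f)$ and $\sum_eQ(y)\le C(\hat f)$.

We need two elementary inequalities. Convexity of the $\theta$th power, the bounds on the coefficients and the multinomial theorem give
\begin{equation}\label{eq:sandwich}
k^{1-\theta}|z|^\theta\;\le\;\sum_j z_j^\theta\;\le\;h^i(z)\;\le\;A|z|^\theta .
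\end{equation}
For $t\ge0$, the inequality of arithmetic and geometric means, applied to $(tu)^{\theta+1}$ and $\theta$ copies of $v^{\theta+1}$, gives
\begin{equation}\label{eq:amgm}
(\theta+1)\,t\,uv^\theta\;\le\;t^{\theta+1}Q(y)+\theta\,Q(x).
\end{equation}

The equilibrium condition enters through the usual variational inequality \cite{S,D80}.

\begin{lemma}\label{lem:vi}
In a non-atomic game, $C(f)\le\sum_e\sum_i y_i\Phi^i_e(x)$.
\end{lemma}
\begin{proof}
Freeze all delays at their values under $f$. The two sides are then the costs of $f$ and $\hat f$, and $f$ uses shortest paths only.
\end{proof}

\subsection{A Bound on a Single Edge}
Let $\rho=1$ if the delays are decomposable and $\rho=A(L+1)$ otherwise. Define $\kappa\ge1$ by
\[
\kappa^{\theta+1}=Ak^{\theta-1}\rho^\theta .
\]

\begin{lemma}\label{lem:edge}
For all $x,y\in\mathbb R^k_{\ge0}$ we have $\sum_i y_ih^i(x)\le\kappa\,uv^\theta$.
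\end{lemma}
\begin{proof}
Let $H=\max_ih^i(x)$, so that the left side is at most $|y|H$. We have $H\le\rho\,h^i(x)$ for every $i$. This is trivial for decomposable delays. In general it holds because each monomial of degree $\theta$ is at most $\sum_jx_j^\theta$, whence $H\le A(L+1)\sum_jx_j^\theta$. It follows that $|x|H\le\rho\,Q(x)$.

By (\ref{eq:sandwich}) we also have $|y|^{\theta+1}\le k^{\theta-1}Q(y)$ and $H\le A|x|^\theta$. Using the last inequality on one factor $H$,
\[
(|y|H)^{\theta+1}\;\le\;A\,|y|^{\theta+1}(|x|H)^\theta\;\le\;Ak^{\theta-1}\rho^\theta\,Q(y)\,Q(x)^\theta\;=\;(\kappa\,uv^\theta)^{\theta+1}.\qedhere
\]
\end{proof}

\subsection{PoA for $k$-Commodity Non-atomic Networks}
\begin{theorem}\label{thm:nonatomic}
The price of anarchy of a non-atomic $k$-commodity game with $\theta$-complete delays is at most
\[
\max\{\theta+1,\;Ak^{\theta-1}\rho^\theta\},
\]
where $\rho=1$ for decomposable delays and $\rho=A(L+1)$ in general.
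\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:vi} and~\ref{lem:edge}, and then (\ref{eq:amgm}) with $t=\kappa$:
\begin{align*}
(\theta+1)\,C(f)&\le(\theta+1)\sum_e\Big(\kappa\,uv^\theta+\sum_iy_ic_i(e)\Big)\\
&\le\theta\sum_eQ(x)+\sum_e\Big(\kappa^{\theta+1}Q(y)+(\theta+1)\sum_iy_ic_i(e)\Big)\\
&\le\theta\,C(f)+\max\{\theta+1,\kappa^{\theta+1}\}\,C(\hat f).
\end{align*}
Subtract $\theta\,C(f)$ from both sides.
\end{proof}

\paragraph{A Lower Bound on PoA:}
For comparison we recall the example of \cite[Lemma~2.4]{KS}. Take $k\ge2$ unit demands and $k$ parallel edges, where edge $j$ has delay $Az_j^\theta+\sum_{i\ne j}z_i^\theta$. Placing each commodity $j$ on edge $j$ makes every delay equal to $A$, so this flow is an equilibrium. Spreading each commodity evenly over the other edges makes every delay $(k-1)^{1-\theta}$. The price of anarchy is therefore at least $A(k-1)^{\theta-1}$. In particular, Theorem~\ref{thm:nonatomic} is exact for affine decomposable delays when $k\ge2$ and $A\ge2$.

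\section{Part II: PoA for Atomic Flows}\label{sec:atomic}
In this section the delays are decomposable and both flows are atomic, so $x_i,y_i\in\{0,r_i\}$ on every edge. Let $x^{(i)}$ be the vector $x$ with its $i$th coordinate set to $r_i$. The variational inequality now takes the following form.

\begin{lemma}\label{lem:nash}
For all weights $w_1,\dots,w_k\ge0$,
\[
\sum_e\sum_iw_ix_i\,\Phi_e(x)\;\le\;\sum_e\sum_iw_iy_i\,\Phi_e(x^{(i)}).
\]
\end{lemma}
\begin{proof}
Let $P_i$ and $\hat P_i$ be the paths of commodity $i$ in $f$ and $\hat f$. Moving to $\hat P_i$ does not help this commodity, so $\sum_{e\in P_i}\Phi_e(x)\le\sum_{e\in\hat P_i}\Phi_e(x^{(i)})$. Multiply by $w_ir_i$ and sum over $i$.
\end{proof}

\subsection{Decomposable $\theta$-complete Polynomial Delays}
\begin{theorem}\label{thm:atomic}
Let $\lambda=(Ak^{\theta-1})^{1/(\theta+1)}+AL$. The price of anarchy of an atomic $k$-commodity game with decomposable $\theta$-complete delays is at most
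\[
\lambda^{\theta+1}+(\theta+1)(1+AL)\;\le\;(AN)^{\theta+1}.
\]
For affine delays the left side equals $A+2$.
\end{theorem}
\begin{proof}
Fix an edge. A monomial $m$ can have $m(x^{(i)})\ne m(x)$ only if $z_i$ is the unique variable of $m$ that vanishes at $x$. So each term of $h$ contributes to
\[
\Delta=\sum_iy_i\big(h(x^{(i)})-h(x)\big)
\]
for at most one index $i$, and only if $y_i=r_i$.

The pure powers $a_iz_i^\theta$ together contribute at most $\sum_ia_iy_i^{\theta+1}\le Q(y)$. Since $z_j^{\theta+1}\le Q(z)$ for all $z$ and $j$, the coordinates of $y$ are at most $u$ and those of $x$ are at most $v$. Hence a cross term contributes at most $Au\max\{u,v\}^\theta\le A(uv^\theta+Q(y))$. Lemma~\ref{lem:edge} gives $|y|h(x)\le\kappa uv^\theta$, and $\lambda=\kappa+AL$, so
\[
\sum_iy_i\Phi_e(x^{(i)})=|y|h(x)+\Delta+|y|c(e)\;\le\;\lambda\,uv^\theta+(1+AL)\,|y|\Phi_e(y).
\]
Sum over the edges. Lemma~\ref{lem:nash} with all $w_i=1$, and (\ref{eq:amgm}) with $t=\lambda$, give
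\[
(\theta+1)\,C(f)\le\theta\,C(f)+\big(\lambda^{\theta+1}+(\theta+1)(1+AL)\big)\,C(\hat f).
\]
This is the first bound. Finally, $1\le\kappa\le Ak$ implies $1+AL\le\lambda\le AN-1$. By the binomial theorem, the first bound is at most $(\lambda+1)^{\theta+1}\le(AN)^{\theta+1}$.
\end{proof}

For $\theta=1$ this is in essence the argument of \cite[Theorem~3.4]{KS}. For $\theta>1$, the proof of Theorem~3.5 in the arXiv version of \cite{KS} uses $\sum_e|y|^{\theta+1}\le C(\hat f)$. That inequality can fail: on one edge with delay $z_1^2+z_2^2$ and $y=(1,1)$, it reads $8\le4$. Theorem~\ref{thm:atomic} shows that the bound stated there is nevertheless true.

\subsection{Improved PoA for Uniform Affine Delays}
Now let $\Phi_e(z)=h(z)+c(e)$, where $h(z)=\sum_ia_iz_i$ and $1\le a_i\le A$. Since the coefficients $a_i$ are the same on every edge, they can serve as weights in Lemma~\ref{lem:nash}.

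\begin{theorem}\label{thm:uniform}
Let $\varphi=(1+\sqrt5)/2$. For every $k$, the price of anarchy of an atomic $k$-commodity game with uniform affine delays, with coefficients $a_i\in[1,A]$, is at most
\[
1+\frac\varphi2\Big(\sqrt A+\frac1{\sqrt A}\Big)\;<\;\sqrt A+2 .
\]
\end{theorem}
\begin{proof}
Define $X,Y,Z\ge0$ by
\[
X^2=\sum_eh(x)^2,\qquad Y^2=\sum_e|y|^2,\qquad Z^2=\sum_eh(y)\Phi_e(y).
\]
If $y_i\ne0$ then $x^{(i)}\le x+y$ coordinatewise, so $\Phi_e(x^{(i)})\le h(x)+\Phi_e(y)$. Use this in Lemma~\ref{lem:nash}, first with $w_i=1$ and then with $w_i=a_i$. As $h\le\Phi_e$, the Cauchy--Schwarz inequality gives
\begin{align*}
C(f)&\le\sum_e|y|\big(h(x)+\Phi_e(y)\big)\le XY+C(\hat f),\\
X^2&\le\sum_eh(y)\big(h(x)+\Phi_e(y)\big)\le XZ+Z^2 .
\end{align*}
As in \cite{AAE}, the second line implies $X\le\varphi Z$, because $\varphi$ is the positive root of $t^2=t+1$. Hence $C(f)\le\varphi\,YZ+C(\hat f)$.

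To bound $YZ$ we borrow the device from the standard proof of Kantorovich's inequality. Both factors of $\big(\Phi_e(y)-|y|\big)\big(A|y|-h(y)\big)$ are nonnegative. Expanding the product yields
\[
h(y)\Phi_e(y)+A|y|^2\;\le\;A|y|\Phi_e(y)+|y|h(y)\;\le\;(A+1)\,|y|\Phi_e(y).
\]
Summing over the edges, we get $2\sqrt A\,YZ\le Z^2+AY^2\le(A+1)\,C(\hat f)$, which proves the first bound. It is less than $\sqrt A+2$ because $\varphi<2$ and $A\ge1$.
\end{proof}

At $A=1$ the bound equals $(3+\sqrt5)/2$, the constant of \cite{AAE}. Its order of growth in $A$ is optimal already for two commodities, by \cite[Lemma~3.6]{KS}.

\section{Conclusion}
Five of the six bounds of Kapoor and Shin for $\theta$-complete delays reduce to Lemma~\ref{lem:edge} and the inequality of the means. The sixth follows from summing the equilibrium conditions with two different sets of weights. We have not determined the exact non-atomic price of anarchy for decomposable delays of degree $\theta\ge2$. For $k\ge2$, its worst-case value lies between $A(k-1)^{\theta-1}$ and $\max\{\theta+1,Ak^{\theta-1}\}$.

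\end{document}
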